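# The Price of Collision Avoidance for Velocity-Constrained Robots under Signal Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Controllers for multi-robot systems under signal temporal logic tasks are often designed for point robots, with collision avoidance left to a secondary controller. We study how much robustness this costs in the worst case. The robots are $M\ge2$ balls of unit diameter in $\mathbb R^d$, $d\ge2$. They may use any velocity in a compact convex set $\mathcal P$ with the origin in its interior. Predicates are 1-Lipschitz, and the point design uses velocities in $(1-\epsilon)\mathcal P$, where $0\le\epsilon\le1/2$. For every polytope $\mathcal P$, we prove that the worst-case loss is
$$M^{1/d}+\min\{M^{1/(d-1)},\,1/\epsilon\}$$
up to factors that depend only on $\mathcal P$. The loss is thus bounded uniformly over all formulas and horizons, even without a speed reserve. The upper bound is attained by a causal controller, while the lower bound holds for centralized planners that know the future. If the vertices of $\mathcal P$ lie in a lattice, robots with a common clock and frame need neither communication nor mutual sensing after a one-time placement. In the plane, the polytope assumption is necessary: if $\mathcal P$ is not a polygon, for instance a disc, the loss at $\epsilon=0$ is unbounded already for two robots.

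## I. Introduction

Signal temporal logic (STL) [1] expresses timed requirements on continuous-time signals. Its robust semantics [2], [3] give a margin by which a trajectory may be perturbed without violating the task. Lindemann and Dimarogonas [4] used time-varying control barrier functions to obtain collaborative feedback laws for such tasks. Their barrier construction needs concave predicates, as does later work with bounded inputs [5]. The requirement that two robots stay apart is not of this kind. In [4, Rem. 1] it is assigned to a secondary controller, which in the experiment of [4] is a repulsive potential field. No theorem there covers the task and collision avoidance together. This leaves a basic question. How robustly must a design for point robots satisfy a task, so that robots of positive size, with the same or slightly larger speed limits, can satisfy it without collisions?

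Safety barrier certificates [6] prevent collisions but may cause deadlocks, so they do not preserve deadlines. Joint planners impose separation together with the task, by mixed-integer programming [7] or conflict-based search [8]. The work closest to our formulation is [9], where independently planned trajectories are deconflicted inside their robustness tubes. That scheme can fail, and its failure rate is evaluated in simulations. In computational geometry, Demaine et al. [10] rearrange $M$ labeled discs in time proportional to the largest travel distance plus $\sqrt M$; see also [11], and [12] for transfers without communication. Applied repeatedly, the planner of [10] follows references within $O(\sqrt M)$ if the robots are faster than the references by a sufficiently large constant factor. Such a factor is not available when a task with deadlines uses nearly all of the actuation. To our knowledge, the margin needed with a small or vanishing speed reserve has not been determined before.

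This paper makes three contributions.

1. For every polytopic velocity set, we construct a causal secondary controller that loses $O(M^{1/d}+\min\{M^{1/(d-1)},1/\epsilon\})$ in robustness, for all STL tasks with 1-Lipschitz predicates at once. If the vertices lie in a lattice, the robots exchange no information after an initial placement.
2. We prove a matching lower bound for every polytope. It holds for all collision-free motions, however they are computed.
3. We show that in the plane, without a speed reserve, the worst-case loss is finite if and only if the velocity set is a polygon. Under a Euclidean speed limit, no fixed robustness margin is sufficient for all tasks.

Several ingredients are known. The initial placement combines the slicing argument of [10] with the squared-distance assignment of [13]. Velocities are selected by a greedy rule familiar from apportionment and error diffusion [14], [15]. Interleaving periodic streams is the idea behind rhythmic traffic control [16], and private periodic codes replace coordination in [17].

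Section II formulates the problem. Section III constructs the controllers, and Section IV proves the lower bounds. Section V treats omnidirectional robots as an example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

The Euclidean norm is $\|\cdot\|$, and $\oplus$ is the Minkowski sum. Throughout, $d\ge2$, $M\ge2$, $\epsilon\in[0,1/2]$, and $1/0:=\infty$. The set $\mathcal P\subset\mathbb R^d$ is compact and convex with the origin in its interior, and $\bar v:=\max_{v\in\mathcal P}\|v\|$. Unless stated otherwise, constants, including those in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$, depend only on $\mathcal P$. A lattice is the set of integer combinations of a basis of $\mathbb R^d$. We write
$$\Phi(M,\epsilon):=M^{1/d}+\min\{M^{1/(d-1)},\,1/\epsilon\}.$$

### A. Signal Temporal Logic

Let $x=(x_1,\dots,x_M)$ collect the robot positions $x_i\in\mathbb R^d$. Formulas are built from predicates $h(x)\ge0$ by Boolean operators and the always, eventually, and until operators $G_I$, $F_I$, and $U_I$, with arbitrary nesting. The robustness $\rho^\phi(x)$ of a signal at time zero is obtained from the values $h(x(t))$ by sign changes, infima, and suprema. Positive robustness implies satisfaction, and negative robustness implies violation [2], [3].

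**Assumption 1.** Each predicate function satisfies $|h(x)-h(y)|\le\max_i\|x_i-y_i\|$.

Other Lipschitz constants scale our bounds proportionally. Obstacles can be included through their signed distance functions. By induction on the formula,
$$\rho^\phi(x)\ge\rho^\phi(y)-\sup_{t\ge0}\max_i\|x_i(t)-y_i(t)\|.\tag{1}$$

### B. Multi-Robot Systems with Velocity Constraints

A *$\mathcal P$-motion* consists of $M$ absolutely continuous paths $x_i:\mathbb R_{\ge0}\to\mathbb R^d$ with $\dot x_i\in\mathcal P$ almost everywhere. The unit of length is the robot diameter. A configuration is *collision-free* if $\|x_i-x_{i'}\|\ge1$ for all $i\ne i'$, and a motion is collision-free if this holds at all times.

A *reference* is a $(1-\epsilon)\mathcal P$-motion $y$ with $y(0)$ collision-free. We call $\epsilon$ the *speed reserve*. The reference may come from any primary controller or planner for point robots, such as the law of [4], provided that it respects this velocity bound. A motion *follows $y$ within $\Delta$* if it is a collision-free $\mathcal P$-motion, starts at $y(0)$, and keeps each robot $i$ within distance $\Delta$ of $y_i(t)$ at every time $t$.

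A *secondary controller with deviation $\Delta$* maps each reference $y$ to a commanded motion $p$ that follows $y$ within $\Delta$, where $p(t)$ depends only on $y$ up to time $t$. The robots share a clock and a coordinate frame. The controller is *communication-free* if, after a placement phase computed from $y(0)$ alone, $p_i$ depends only on the clock, on where robot $i$ was placed, and on the past of $y_i$.

### C. Problem Formulation

**Definition 1.** The *price of collision avoidance* $\Pi(M,\epsilon)$ is the infimum of all $\Delta\ge0$ with the following property. For every formula $\phi$ satisfying Assumption 1 and every reference $y$, there is a collision-free $\mathcal P$-motion $x$ with $x(0)=y(0)$ and $\rho^\phi(x)\ge\rho^\phi(y)-\Delta$. If there is no such $\Delta$, the price is $\infty$.

Here $x$ may be planned centrally with full knowledge of $\phi$, and it need not resemble $y$. In the worst case, however, this freedom does not help.

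**Lemma 1.** A number $\Delta$ has the property in Definition 1 if and only if every reference can be followed within $\Delta$.

*Proof:* Sufficiency follows from (1). Suppose that $y$ cannot be followed within $\Delta$. By the Arzelà–Ascoli theorem and convexity of $\mathcal P$, the collision-free $\mathcal P$-motions starting at $y(0)$ form a compact set under locally uniform convergence. Its closed subsets $\{x:\max_i\|x_i(t)-y_i(t)\|\le\Delta\}$, $t\ge0$, have empty intersection. Hence so do finitely many of them, with times $t_1,\dots,t_N$. For
$$\phi:=\bigwedge_{i=1}^M\bigwedge_{k=1}^N G_{[t_k,t_k]}\big(\Delta-\|x_i-y_i(t_k)\|\ge0\big)$$
we have $\rho^\phi(y)=\Delta$, while $\rho^\phi(x)<0$ for all of these motions. ∎

Our lower bounds therefore hold already for conjunctions of always operators with concave single-robot predicates.

**Problem 1.** Determine the order of $\Pi(M,\epsilon)$, and construct a secondary controller whose deviation is of this order.

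## III. Secondary Control Strategies for Collision Avoidance

We first explain why discrete decisions are needed, using a standard topological argument (compare [18]). Let a secondary controller have deviation $\Delta$, and fix a large time $t_1$. For $\|q\|\le2\Delta$, let $y_1$ move at constant velocity so that $y_1(t_1)=y_2(0)+q$, while the other references rest. Then $q\mapsto q-(p_1(t_1)-p_2(t_1))$ maps the ball of radius $2\Delta$ into itself. A fixed point would be a collision, so by Brouwer's theorem this map is discontinuous. Thus no tracking law whose trajectories depend continuously on the reference has finite deviation.

For the rest of this section, $\mathcal P$ is a polytope with vertices $a_1,\dots,a_K$. Section III-A replaces each reference by a path that uses only vertex velocities. Section III-B gives a condition on the switching points of these paths that excludes collisions. Section III-C shows how to meet it.

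### A. Initial Placement and Nominal Paths

The initial configuration may be tightly packed, so it is first rearranged.

**Lemma 2.** Let $R\ge M^{1/d}$ be an even integer. For every collision-free configuration there are cubes $\mathcal Q_1,\dots,\mathcal Q_M$ of side $R$, not necessarily distinct, with the following property. For any points $q_i\in\mathcal Q_i$ with mutual distances at least $2$, a collision-free $\mathcal P$-motion of duration $O(R)$ takes the robots to $q_1,\dots,q_M$ in some order.

*Proof:* Let $n:=\lceil M^{1/d}\rceil$, and start with one group containing all robots. In stage $r=1,\dots,d$, sort each group by coordinate $r$ and split it into at most $n$ consecutive subgroups of size at most $n^{d-r}$. Translate the $k$-th subgroup by $4k$ in coordinate $r$, with all translations simultaneous and at constant velocity. Distances within a group do not decrease. Robots of different groups already differ by at least $4$ in an earlier coordinate.

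After stage $d$, all mutual distances are at least $4$ in the max norm. Each robot now moves straight to a nearest point of $2\mathbb Z^d$, and these distances stay at least $2$.

The cubes $(R+2)w+[0,R]^d$, $w\in\mathbb Z^d$, cover $2\mathbb Z^d$ and have mutual distances at least $2$. Let $\mathcal Q_i$ be the one containing robot $i$. In each cube, match the robots to the targets so that the sum of squared distances is minimal, and move all robots simultaneously at constant velocity. They stay in their cubes. For two robots in one cube, let $\alpha$ and $\beta$ be their initial and final relative positions. Exchanging their targets cannot lower the cost, so $\alpha^T\beta\ge0$. Hence, for $t\in[0,1]$,
$$\|(1-t)\alpha+t\beta\|^2\ge4(1-t)^2+4t^2\ge2.$$
Each of the $d+2$ moves has length $O(R)$, and $\mathcal P$ contains a ball around the origin. ∎

After the placement, the clock is reset to zero and time is divided into *epochs* $[jT,(j+1)T]$, $j=0,1,\dots$ Each robot maintains a continuous *nominal path* $z_i(\tau)$, which starts at the point where the robot was placed. The parameter $\tau$ advances by $L\ge1$ per epoch, where
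$$(1-\epsilon)T\le L\le T.\tag{2}$$
At the start of epoch $j$, robot $i$ selects a vertex index $m_i[j]$ and a *switching instant* $\theta_i[j]\in[jL,(j+1)L]$. We set $m_i[-1]:=1$ and $\theta_i[-1]:=0$. The nominal path has velocity $a_{m_i[j]}$ between $\theta_i[j]$ and $\theta_i[j+1]$.

The vertex is selected as follows, where we drop the index $i$. By (2), the increment of the reference in epoch $j$ lies in $L\mathcal P$. At the end of the epoch, write it as $\sum_kw_k[j]a_k$ with $w_k[j]\ge0$ and $\sum_kw_k[j]=L$. Let $\tau_k[j]$ be the length of the part of $[jL,(j+1)L]$ on which $z$ has velocity $a_k$. Define the backlogs and the selection by
$$b_k[j]:=\sum_{0\le j'<j}\big(w_k[j']-\tau_k[j']\big),\qquad m[j]\in\operatorname*{argmax}_k\,b_k[j].\tag{3}$$

**Lemma 3.** For every choice of the switching instants and all $j\ge0$,
$$\|y_i(jT)-z_i(jL)\|\le\|y_i(0)-z_i(0)\|+4K\bar vL.$$

*Proof:* The backlogs sum to zero, so a selected vertex has nonnegative backlog. This includes $m[-1]$, since $b_k[-1]=0$. A backlog decreases by at most $L$ per epoch. It can decrease in epoch $j$ only if its index is $m[j-1]$ or $m[j]$. By induction, $b_k[j]\ge-2L$, and hence $\sum_k|b_k[j]|\le4KL$. Finally, $y(jT)-z(jL)=y(0)-z(0)+\sum_kb_k[j]a_k$. ∎

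The switching instants are therefore available for collision avoidance, and using them causes no accumulating error.

### B. A Separation Condition

A *flat* is the affine hull of a nonempty set of vertices. Let $\mathcal E$ be the finite set of flats. For $E\in\mathcal E$, let $\pi_E$ be the orthogonal projection whose kernel is the direction space of $E$. Define
$$\lambda_{i,E}[j]:=\pi_E\big(z_i(\theta_i[j])-\theta_i[j]\,a\big),\qquad a\in E,$$
which does not depend on the choice of $a$. Note that $\pi_E(z_i(\tau)-\tau a)$ is constant as long as the velocity of $z_i$ lies in $E$.

The controller runs in one of two modes $\ell\in\{0,1\}$, fixed in advance. The *separation condition* for mode $\ell$ is
$$\|\lambda_{i,E}[j]-\lambda_{i',E}[j]\|>D\quad\text{for all }i\ne i',\ j\ge-1,\ \dim E=\ell,\tag{4}$$
with a constant $D$ specified below. Mode 1 needs no speed reserve. Mode 0 packs the robots more densely, and it spends the reserve on short side steps between the following channels.

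**Lemma 4.** There are a constant $W$ and sets $\mathcal H_1,\dots,\mathcal H_K\subset\mathbb R^d$, each meeting every closed ball of radius $W$, such that
$$\|(o+ta_k)-(o'+ta_m)\|\ge1\quad\text{for all }k\ne m,\ o\in\mathcal H_k,\ o'\in\mathcal H_m,\ t\in\mathbb R.$$

*Proof:* For each pair $k<m$, choose a unit vector $\nu_{km}$ orthogonal to $a_k-a_m$. Give the pairs distinct widths $W_{km}$ of the form $4\cdot5^r$ with integers $r\ge0$, and let $W$ be the largest. For each pair, require $\nu_{km}^To/W_{km}$ to be within $1/8$ of $\mathbb Z$ for $o\in\mathcal H_k$, and within $1/8$ of $\frac12+\mathbb Z$ for $o\in\mathcal H_m$. These requirements define the sets. They give $|\nu_{km}^T(o-o')|\ge W_{km}/4\ge1$, which proves the inequality.

To reach $\mathcal H_k$ from any point, treat its requirements in order of decreasing width. For a requirement of width $W'$, move by at most $W'/2$ along its unit vector to the center of an admissible interval. All later moves total at most $\frac{W'}2\sum_{r\ge1}5^{-r}=W'/8$, so the requirement remains satisfied. The total move is at most $5W/8$. ∎

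Fix $\delta>0$ such that $\delta\mathcal P$ contains the ball of radius $2W$ around the origin, and set $D:=2(W+\bar v\delta)+2$. The commanded motion is defined as follows.

*Mode 1.* Set $T:=L$ and $p_i(t):=z_i(t)$.

*Mode 0.* Assume $\epsilon>0$ and $L\ge\delta/\epsilon$, and set $T:=L+\delta$, so that (2) holds. In epoch $j$, write $\tau:=t-j\delta$ and $\theta:=\theta_i[j]$, and let
$$p_i(t):=\begin{cases}z_i(\tau)+\xi_i[j-1]&\text{if }\tau\le\theta,\\ z_i(\tau-\delta)+\xi_i[j]&\text{if }\tau\ge\theta+\delta.\end{cases}$$
For $\tau\in[\theta,\theta+\delta]$, the robot makes a *side step* at constant velocity between these two expressions. Between consecutive side steps it *cruises* with velocity $a_{m_i[j]}$. Using Lemma 4, the robot chooses its offset with $\|\xi_i[j]\|\le W$ so that
$$p_i(t)-t\,a_{m_i[j]}\in\mathcal H_{m_i[j]}$$
during this cruise. A first side step, from $z_i(0)$ to $z_i(0)+\xi_i[-1]\in\mathcal H_1$, is appended to the placement before the clock is reset.

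**Lemma 5.** In either mode, suppose that the placement is collision-free and takes time $O(L)$, and that (4) holds. Then $p$ follows $y$ within $O(L)$.

*Proof:* All velocities lie in $\mathcal P$ by the choice of $\delta$. The error is $O(L)$ during the placement, since speeds are bounded. By Lemma 3 it is $O(L)$ at the start of every epoch, and it changes by at most $2\bar vT$ within an epoch. It remains to exclude a collision of two robots $i$ and $i'$ at a time $t$ in epoch $j$.

In mode 1, there is a one-dimensional flat $E$ containing the current velocities of both robots. Each robot has kept its velocity between $t$ and its switching instant. Therefore
$$\|p_i(t)-p_{i'}(t)\|\ge\|\pi_E(z_i(t)-z_{i'}(t))\|=\|\lambda_{i,E}[j]-\lambda_{i',E}[j]\|>D.$$

In mode 0, Lemma 4 covers two robots cruising with different velocities. Otherwise there is a vertex $a$ such that each of the two robots either cruises with velocity $a$ or makes a side step. The definition of $p_i$ then gives
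$$\|p_i(t)-\tau a-\lambda_{i,\{a\}}[j]\|\le W+\bar v\delta,$$
and likewise for $i'$. By (4), their distance exceeds $D-2(W+\bar v\delta)=2$. The first side step is safe because $\|z_i(0)-z_{i'}(0)\|>D$, by (4) with $j=-1$. ∎

### C. Control Laws that Enforce the Separation Condition

Each robot has only one free parameter per epoch. If only (4) were maintained, a direct count would let every other robot exclude an interval of switching instants, and would require $L$ of order $M$. We do better by also limiting the congestion on all flats of higher dimension.

**Lemma 6.** There is a constant $\kappa_1$ such that, for $\ell\in\{0,1\}$ and $L\ge\kappa_1M^{1/(d-\ell)}$, condition (4) can be met with a placement of duration $O(L)$. The switching instants are chosen at the start of each epoch, using only the current nominal paths.

*Proof:* Let $n:=\lceil M^{1/(d-\ell)}\rceil$. Call a finite family of points *$N$-sparse* if each closed ball of radius $D$ contains at most $N$ of them. We maintain the invariant
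$$\big(\lambda_{i,E}[j]\big)_{i=1}^M\ \text{ is }n^{\dim E-\ell}\text{-sparse for every flat }E\text{ with }\dim E\ge\ell.\tag{5}$$
For $\dim E=\ell$, it implies (4). For $E=\mathbb R^d$, it holds because $M\le n^{d-\ell}$. We will use that an $N$-sparse family remains $N$-sparse after adding a point that has fewer than $N$ members within distance $2D$.

*Step 1: Placement.* We choose the targets $q_i\in\mathcal Q_i$ of Lemma 2 one after another. Let $E$ have dimension $r$ with $\ell\le r<d$. For each earlier target $q'$, the points $q\in\mathcal Q_i$ with $\|\pi_E(q-q')\|\le2D$ have volume $O(R^r)$. By Markov's inequality, the points for which this holds for at least $n^{r-\ell}$ earlier targets have volume
$$O(MR^r/n^{r-\ell})=O(n^{d-r}R^r).$$
If $R$ is a sufficiently large constant multiple of $n$, the sum of these volumes over all flats is less than $R^d$. A suitable $q_i$ therefore exists. This gives (5) for $j=-1$, whichever robot takes which target. The targets are more than $D\ge2$ apart, so Lemma 2 applies.

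*Step 2: Epoch $j$.* Keep a list of values for each flat of dimension at least $\ell$. If $a_{m_i[j-1]}\in E$, then $\lambda_{i,E}[j]=\lambda_{i,E}[j-1]$ for every choice of $\theta_i[j]$. First enter all these inherited values. The lists are sparse as in (5), being subfamilies of those of epoch $j-1$. The robots then choose their switching instants one after another and enter their remaining values. Throughout, a robot listed for $E$ with value $\lambda$ is also listed for every flat $E'\supset E$, with value $\pi_{E'}\lambda$.

Consider the turn of robot $i$, and let $a:=a_{m_i[j-1]}$. Take a flat $E$ of dimension $r\ge\ell$ with $a\notin E$. As $\theta_i[j]$ varies, $\lambda_{i,E}[j]$ moves along a line at constant nonzero speed. This speed is at least a constant $\sigma>0$, since there are finitely many flats and vertices.

Let $E'$ be the affine hull of $E\cup\{a\}$, which has dimension $r+1$. The value $\lambda_{i,E'}[j]$ is already fixed. Any robot whose entry for $E$ comes within $2D$ of the line has its entry for $E'$ within $2D$ of $\lambda_{i,E'}[j]$. A ball of radius $2D$ is covered by $5^d$ balls of radius $D$, so there are at most $5^dn^{r+1-\ell}$ such robots. Each of their entries is within $2D$ of the moving point for a set of instants of length at most $4D/\sigma$.

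Hence the instants at which at least $n^{r-\ell}$ entries are within $2D$ have measure at most
$$\frac{5^dn^{r+1-\ell}\cdot4D/\sigma}{n^{r-\ell}}=\frac{4\cdot5^dD}{\sigma}\,n.$$
For $\kappa_1$ large, the sum over all flats is less than $L$. Some $\theta_i[j]\in[jL,(j+1)L]$ avoids all these sets, and all lists remain sparse. After the last turn, (5) holds for epoch $j$. ∎

This procedure can be run with broadcasts at the start of each epoch, as permitted by the complete communication graph that [4] assumes within a team. For vertices in a lattice, no messages are needed.

**Lemma 7.** Let the vertices of $\mathcal P$ lie in a lattice $\Gamma$. There is a constant $s\ge1$ with the following property. For $\ell\in\{0,1\}$, any integer $n\ge1$ with $n^{d-\ell}\ge K^2M$, and $L:=sn$, there is a placement of duration $O(L)$ after which the choice $\theta_i[j]:=jL$, $j\ge0$, satisfies (4) for all vertex selections.

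*Proof:* There are at most $K^2$ flats $E$ of dimension $\ell$. For each of them, $\ker\pi_E$ is trivial or spanned by a lattice vector. Thus $\pi_E\Gamma$ is discrete, and we can fix $s$ so that all nonzero vectors of $s\,\pi_E\Gamma$ have norm greater than $D$.

The group $\Gamma/n\Gamma$ has $n^d$ elements, and the image of $\Gamma\cap\ker\pi_E$ in it has at most $n^\ell$. Since $(M-1)K^2n^\ell<n^d$, we can successively choose $o_1,\dots,o_M\in\Gamma$ such that
$$(o_i-o_{i'}+n\Gamma)\cap\ker\pi_E=\emptyset\quad\text{for all }i\ne i',\ \dim E=\ell.$$
Points of two different cosets $s(o_i+n\Gamma)$ then have projections under $\pi_E$ that are more than $D$ apart.

For a suitable $R=O(L)$, every cube of side $R$ meets every coset. Lemma 2 therefore places one robot in each coset. In each epoch, a nominal path moves by $La_k\in sn\Gamma$ for some $k$. Hence $z_i(jL)$ stays in its coset, and (4) follows. ∎

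**Theorem 1.** Let $\mathcal P$ be a polytope. For all $M\ge2$ and $\epsilon\in[0,1/2]$, there is a secondary controller with deviation $O(\Phi(M,\epsilon))$. If the vertices of $\mathcal P$ lie in a lattice, it can be chosen communication-free.

*Proof:* If $M^{1/(d-1)}\le1/\epsilon$, use mode 1 with $L=O(M^{1/(d-1)})$. Otherwise use mode 0 with $\delta/\epsilon\le L=O(M^{1/d}+1/\epsilon)$. Lemma 6, or Lemma 7 in the lattice case, provides (4), and Lemma 5 gives the deviation. The selection (3) and the offsets use only the robot's own past. ∎

The commanded motion can be realized by feedback for disturbed dynamics of the form used in [4], here with bounded inputs:
$$\dot x_i=f_i(x_i,t)+g_i(x_i,t)u_i+c_i(x,t),\qquad u_i\in\mathcal U_i,\tag{6}$$
where $c_i$ is continuous and unknown, with $\|c_i\|_\infty\le C$.

**Corollary 1.** Let $\mathcal P$ be a polytope with $\mathcal P\oplus[-C,C]^d\subseteq f_i(x_i,t)+g_i(x_i,t)\,\mathcal U_i$ for all $i$, $x_i$, and $t$. Let $p$ be given by Theorem 1, and let $u_i\in\mathcal U_i$ solve
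$$f_i(x_i,t)+g_i(x_i,t)u_i=\dot p_i(t)-C\operatorname{sgn}(x_i-p_i(t)),$$
with the sign taken componentwise. Then every Filippov solution [19] of (6) with $x(0)=y(0)$ is collision-free. It satisfies $\rho^\phi(x)\ge\rho^\phi(y)-O(\Phi(M,\epsilon))$ for every formula $\phi$ satisfying Assumption 1.

*Proof:* Let $\mathfrak b_i:=-\frac12\|x_i-p_i\|^2$. Along every Filippov solution, $\dot{\mathfrak b}_i\ge C\|x_i-p_i\|_1-(x_i-p_i)^Tc_i\ge0$ almost everywhere. Since $\mathfrak b_i(0)=0$, we obtain $x=p$. Now apply (1). ∎

## IV. Lower Bounds on the Price of Collision Avoidance

The references can all gather at one point. If they are followed within $\Delta$, then $M$ balls of radius $1/2$ with disjoint interiors fit into a ball of radius $\Delta+1/2$. For every $\mathcal P$, this gives
$$\Delta\ge\tfrac12\max\{1,\,M^{1/d}-1\}=\Omega(M^{1/d}).\tag{7}$$

The second term of $\Phi$ has a different cause. When the references use velocities on an edge of $\mathcal P$, the robots can overtake each other freely along that edge. Every transverse move, however, costs progress that only the reserve can restore.

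**Theorem 2.** Let $\mathcal P$ be a polytope. Then $\Pi(M,\epsilon)=\Omega(\Phi(M,\epsilon))$ for all $M\ge2$ and $\epsilon\in[0,1/2]$.

*Proof:* Suppose that every reference can be followed within $\Delta$. By Lemma 1 and (7), it suffices to show that $\Delta^{d-1}=\Omega(M)$ or $\epsilon\Delta=\Omega(1)$.

Let $[a_1,a_2]$ be an edge of $\mathcal P$, and let $\pi$ be the orthogonal projection with kernel spanned by $a_2-a_1$. Choose $\gamma$ with $\gamma^Tv\le1$ on $\mathcal P$ and equality exactly on this edge. For a constant $\kappa$,
$$\|\pi(v-a_1)\|\le\kappa\,(1-\gamma^Tv)\quad\text{for all }v\in\mathcal P.\tag{8}$$
Indeed, (8) holds at the vertices for large $\kappa$ and extends by convexity.

*Step 1: References.* Gather the references at the origin and reset the clock. Let $H:=6\Delta/\|a_2-a_1\|$, and consider $J$ periods of length $4H$, after which the references rest. Each $\omega\in\{0,1\}^{M\times J}$ defines a reference as follows. In the four quarters of period $j$, the velocity of $y_i$ is $1-\epsilon$ times $(a_1,a_2,a_2,a_1)$ if $\omega_{ij}=0$, and $1-\epsilon$ times $(a_2,a_1,a_1,a_2)$ otherwise. All references meet at the end of each period. Let $x$ follow this reference within $\Delta$, and put $\chi_i(t):=\pi(x_i(t)-ta_1)$.

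Suppose that $\omega_{ij}\ne\omega_{i'j}$. During period $j$, each of $y_i$ and $y_{i'}$ leads the other by at least $3\Delta$ in the direction of the edge at some time. The two robots must therefore be level in this direction at some time of the period, and at that time
$$\|\chi_i-\chi_{i'}\|=\|x_i-x_{i'}\|\ge1.\tag{9}$$
Moreover, $\chi_i(t)$ is within $\Delta$ of $-\epsilon t\,\pi a_1$, which does not depend on $\omega$. By (8), the length of $\chi_i$ over all periods is at most
$$\kappa\int_0^{4HJ}(1-\gamma^T\dot x_i)\,dt\le V:=\kappa\big(4\epsilon HJ+2\|\gamma\|\Delta\big).$$

*Step 2: Discretization.* Mark the times at which the length of $\chi_i$ first reaches a positive multiple of $1/8$. There are at most $8V$ marks. Fix a cubic grid of mesh $1/(8\sqrt d)$ in the $(d-1)$-dimensional range of $\pi$. Let $\hat\chi_i(t)$ be a grid point nearest to the value of $\chi_i$ at the latest mark, or at time zero if there has been no mark. Then $\|\chi_i-\hat\chi_i\|<1/4$. At a mark, $\hat\chi_i$ jumps by at most $1/4$, so the number of possible jumps is bounded by a constant $B\ge1$. Since $\Delta\ge1/2$, every ball of radius $\Delta+1$ contains at most $Z=O(\Delta^{d-1})$ grid points.

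Call a robot *quiet* in period $j$ if it has no mark in $(4H(j-1),4Hj]$. Two quiet robots with the same grid point satisfy $\|\chi_i-\chi_{i'}\|<1/2$ throughout the period. By (9), they have the same bit.

*Step 3: Counting.* It follows that $\omega$ can be recovered from the following data.

- The initial grid points, for which there are at most $Z^M$ possibilities.
- For each robot, a word listing its marks and the $J$ period ends in temporal order. Each mark is labeled by its jump and by the robot's bit in that period.
- For each period, one bit for each grid point within $\Delta+1$ of $-\epsilon t\,\pi a_1$, where $t$ is the start of the period. It records the common bit of the quiet robots there. This gives at most $2^{ZJ}$ possibilities.

The number of words for one robot is at most
$$\sum_{r\le8V}\binom{J+r}{r}(2B)^r\le(20B)^{8V}\sum_{r\ge0}\binom{J+r}{r}10^{-r}=(20B)^{8V}\Big(\frac{10}9\Big)^{J+1}.$$
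Consequently,
$$2^{MJ}\le\Big(Z\,(20B)^{8V}(10/9)^{J+1}\Big)^M\,2^{ZJ}.$$
Taking logarithms, dividing by $MJ$, and letting $J\to\infty$ yields
$$1\le32\kappa\epsilon H\log_2(20B)+\log_2(10/9)+Z/M.$$
The middle term is less than $1/3$, so one of the other two is at least $1/3$. Hence $\epsilon\Delta=\Omega(1)$ or $\Delta^{d-1}=\Omega(M)$. ∎

Theorem 1 relies on $\mathcal P$ having finitely many extreme points. In the plane, this cannot be relaxed.

**Theorem 3.** Let $d=2$ and $M\ge2$. If $\mathcal P$ is not a polygon, then $\Pi(M,0)=\infty$. If $\mathcal P$ is the unit disc, then in addition $\Pi(M,\epsilon)=\Omega(\epsilon^{-1/5})$ for $\epsilon\in(0,1/2]$.

*Proof:* See the appendix. ∎

The mechanism is the following. One reference moves straight at full speed. The other weaves across its path at a very small angle and slowly falls behind. Successive crossings advance by less than one robot diameter, so the weaving robot must give up a fixed amount of progress to let the other pass. It can regain almost none of this by cutting corners. The references then exchange roles, and the losses add up.

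We now collect the results of Sections III and IV.

**Theorem 4.** Let $d\ge2$, $M\ge2$, and $\epsilon\in[0,1/2]$.

1. If $\mathcal P$ is a polytope, then $\Pi(M,\epsilon)=\Theta\big(M^{1/d}+\min\{M^{1/(d-1)},1/\epsilon\}\big)$. This order is attained by a secondary controller, which can be chosen communication-free if the vertices lie in a lattice.
2. If $d=2$, then $\Pi(M,0)<\infty$ if and only if $\mathcal P$ is a polygon. In that case $\Pi(M,0)=\Theta(M)$.
3. For every $\mathcal P$ and every fixed $\epsilon>0$, we have $\Pi(M,\epsilon)=\Theta(M^{1/d})$, with constants that also depend on $\epsilon$. This order is attained by a communication-free secondary controller.

*Proof:* Parts 1 and 2 follow from Lemma 1 and Theorems 1–3. For part 3, the set $\frac{1-\epsilon}{1-\epsilon/2}\mathcal P$ lies in the interior of $\mathcal P$. It is therefore contained in a polytope $\mathcal P'\subseteq\mathcal P$ with rational vertices. Apply Theorem 1 to $\mathcal P'$ with reserve $\epsilon/2$, and use (7) for the lower bound. ∎

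## V. Example

The experiment in [4] uses Mecanum robots. At a fixed heading, the wheel speed limits of an ideal Mecanum robot give the normalized velocity set $\mathcal P=\{v\in\mathbb R^2:\|v\|_1\le1\}$. Its vertices are the four compass directions, and its one-dimensional flats are horizontal, vertical, or diagonal. In mode 1, Lemma 7 thus asks for non-attacking queens on a toroidal chessboard, for which Pólya's solution [20] is available.

Let $n$ be the smallest integer with $n\ge M$ that is coprime to $6$, so that $n\le M+3$. Suppose that robot $i$ starts in the set
$$\sqrt2\,\big((i,2i)+n\mathbb Z^2\big).$$
In each epoch of length $L=\sqrt2\,n$, it drives at full speed in the compass direction selected by (3).

For two robots with index difference $k$, none of $k$, $2k$, and $3k$ is divisible by $n$. All distances in (4) are therefore at least $1$, which is all that the proof of Lemma 5 needs in mode 1. The robots never collide, whichever directions they select.

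Only one vertex is used per epoch, so each backlog is at least $-L$ and $\sum_k|b_k|\le6L$. The error is at most $6L$ at the ends of the epochs, and at most $7L<10(M+3)$ in between. Every task with 1-Lipschitz predicates that the point design satisfies with robustness at least $10(M+3)$ is thus satisfied without collisions and under the same speed limits.

By Theorem 4, no planner can guarantee a smaller order. A reserve of $\epsilon=\min\{1/2,M^{-1/2}\}$ already lowers the price to $\Theta(\sqrt M)$. If both the design and the robots are instead restricted to the disc inscribed in $\mathcal P$, no finite margin suffices for all tasks.

## VI. Conclusion

For every polytopic velocity set, we have determined the worst-case STL robustness lost to collision avoidance, up to constant factors, in terms of the number of robots and the speed reserve. A causal secondary controller attains this order for any primary design that respects the velocity bound. For vertices in a lattice, it needs no communication after the initial placement. In the plane, polygons are exactly the velocity sets for which the loss is finite without a reserve.

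These are worst-case results for velocity-controlled robots. A particular task may admit a much smaller loss, and the constants have not been optimized. Two questions remain open: the exact dependence on $\epsilon$ for the disc, and the finiteness of $\Pi(M,0)$ for non-polytopes in dimension three and higher.

## Appendix: Proof of Theorem 3

It suffices to treat two robots, since further references can be added at will. Fix an integer $\Delta\ge1$ and set
$$N:=40\Delta,\qquad J:=17\Delta,\qquad\eta:=\frac1{16N\Delta}=\frac1{640\Delta^2}.$$
We construct a reference with $\epsilon=0$ that cannot be followed within $\Delta$. Lemma 1 then gives the first claim.

*Part 1: Three nearby extreme points.* Since $\mathcal P$ is not a polygon, it has infinitely many extreme points. For each extreme point $v$, choose $\gamma_v$ with $\gamma_v^Tv=1$ and $\gamma_v^Tv'\le1$ for all $v'\in\mathcal P$. These vectors are bounded and bounded away from zero. Along a sequence of distinct extreme points they therefore converge to some $\gamma_*\ne0$. Rescaling time does not change the price, so we may assume $\|\gamma_*\|=1$. Let $e$ be a unit vector orthogonal to $\gamma_*$.

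Choose three distinct extreme points with $\|\gamma_v-\gamma_*\|\le\eta$. Any two of them satisfy $\gamma_v^T(v-v')\ge0\ge\gamma_{v'}^T(v-v')$. This implies $|\gamma_*^T(v-v')|\le\eta\|v-v'\|$, hence $|e^T(v-v')|\ge\frac12\|v-v'\|$, and
$$0\le1-\gamma_v^Tv'\le2\eta\|v-v'\|\le4\eta\,|e^T(v-v')|.\tag{10}$$
Name the points $v_-,v_0,v_+$ in increasing order of $e^Tv$, and put $\gamma:=\gamma_{v_0}$.

*Part 2: The reference.* The reference consists of $J$ *passes*, each made of $2N$ *legs*, and rests afterwards. In each pass one robot is *straight*, with subscript $\mathrm s$, and the other is *weaving*, with subscript $\mathrm w$. The roles are exchanged after each pass.

The straight reference has velocity $v_0$. In each leg, the lateral offset $e^T(y_{\mathrm w}-y_{\mathrm s})$ either goes from $A$ to $-A$ with $\dot y_{\mathrm w}=v_-$, or from $-A$ to $A$ with $\dot y_{\mathrm w}=v_+$. In a leg with $\dot y_{\mathrm w}=v$, the quantity $\gamma^T(y_{\mathrm s}-y_{\mathrm w})$ increases by
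$$\beta_v:=\frac{2A\,(1-\gamma^Tv)}{|e^T(v-v_0)|}\in[0,\,8A\eta],$$
where the bounds follow from (10). Three distinct extreme points are not collinear, so $\beta_{v_-}+\beta_{v_+}>0$ for $A>0$. Choose $A$ such that
$$\beta_{v_-}+\beta_{v_+}=1/4.$$
Then $A\ge1/(64\eta)=10\Delta^2>2\Delta$.

Start with $e^T(y_{\mathrm w}-y_{\mathrm s})=A$ and $\gamma^T(y_{\mathrm s}-y_{\mathrm w})=-N/8$. This is possible because $e$ and $\gamma$ are linearly independent, and the configuration is collision-free. In every pass, $\gamma^T(y_{\mathrm s}-y_{\mathrm w})$ rises from $-N/8$ to $N/8$. The exchange of roles resets it to $-N/8$.

*Part 3: Each pass wastes progress.* Suppose that $x$ follows $y$ within $\Delta$. For a robot $i$ and a leg $I$ on which $\dot y_i=v$, let $\zeta_{i,I}$ be the increment of $x_i-y_i$ over $I$, so that $\|\zeta_{i,I}\|\le2\Delta$. Define the *waste*
$$S_{i,I}:=\int_I(1-\gamma_v^T\dot x_i)\,dt=-\gamma_v^T\zeta_{i,I}\ge0.$$

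Fix a pass and let $\psi:=\gamma^T(x_{\mathrm s}-x_{\mathrm w})$. It differs from $\gamma^T(y_{\mathrm s}-y_{\mathrm w})$ by at most $2\|\gamma\|\Delta\le4\Delta$. Since $N/8=5\Delta$, the function $\psi$ is negative on the first leg and positive on the last.

Because $A>2\Delta$, each leg contains a time at which $e^T(x_{\mathrm s}-x_{\mathrm w})=0$. Choose one such time per leg. At that time, $x_{\mathrm s}-x_{\mathrm w}$ is parallel to $\gamma_*$ and has norm at least $1$, so $|\psi|\ge1-\eta\ge3/4$. Hence there are consecutive legs $I$ and $I'$ between whose chosen times $\psi$ rises by at least $3/2$. Since $\dot\psi\le1-\gamma^T\dot x_{\mathrm w}$ and the right-hand side is nonnegative,
$$\frac32\le\int_{I\cup I'}(1-\gamma^T\dot x_{\mathrm w})\,dt.$$
On a leg $I$ with $\dot y_{\mathrm w}=v$, we have
$$\int_I(1-\gamma^T\dot x_{\mathrm w})\,dt=\beta_v+S_{\mathrm w,I}+(\gamma_v-\gamma)^T\zeta_{\mathrm w,I}\le\beta_v+S_{\mathrm w,I}+4\eta\Delta.$$
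Combining the last two displays gives
$$S_{\mathrm w,I}+S_{\mathrm w,I'}\ge\frac32-\frac14-8\eta\Delta\ge1.$$
The total waste of both robots over all passes is therefore at least $J$.

*Part 4: The total waste is limited.* For one robot, sum $S_{i,I}=-\gamma_v^T\zeta_{i,I}$ by parts over all $2NJ$ legs, using $\|x_i-y_i\|\le\Delta$. The two boundary terms contribute at most $4\Delta$ in total. Each change of leg contributes at most $2\eta\Delta$, because $\gamma_v$ changes by at most $2\eta$. For both robots together,
$$J\le8\Delta+8NJ\eta\Delta=8\Delta+J/2.$$
Thus $J\le16\Delta$, which contradicts $J=17\Delta$.

*Part 5: The disc.* For the unit disc, $\gamma_v=v$. Take $v_0=\gamma_*$, and let $v_\pm$ make angles $\pm\eta$ with $v_0$. Then $\beta_{v_\pm}=1/8$, and each leg lasts $1/(8(1-\cos\eta))\le\eta^{-2}$. The reference therefore comes to rest by time $2NJ\eta^{-2}=\kappa_2\Delta^6$, where $\kappa_2$ is an absolute constant.

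The slowed reference $y(0)+(1-\epsilon)(y-y(0))$ has reserve $\epsilon$, and each of its paths stays within $\epsilon\kappa_2\Delta^6$ of the original. If $2\epsilon\kappa_2\Delta^5\le1$, it cannot be followed within $\Delta/2$. Taking the largest such integer $\Delta$ gives $\Pi(M,\epsilon)=\Omega(\epsilon^{-1/5})$ for $\epsilon\le1/(2\kappa_2)$. For larger $\epsilon$, the same bound follows from (7). ∎

## References

[1] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *Proc. FORMATS/FTRTFT*, 2004.

[2] G. E. Fainekos and G. J. Pappas, "Robustness of temporal logic specifications for continuous-time signals," *Theoret. Comput. Sci.*, vol. 410, 2009.

[3] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," in *Proc. FORMATS*, 2010.

[4] L. Lindemann and D. V. Dimarogonas, "Barrier function-based collaborative control of multiple robots under signal temporal logic tasks," arXiv:2102.02609, 2021.

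[5] G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, "Decentralized control of multi-agent systems under acyclic spatio-temporal task dependencies," arXiv:2409.05106, 2024.

[6] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Trans. Robot.*, vol. 33, 2017.

[7] D. Sun, J. Chen, S. Mitra, and C. Fan, "Multi-agent motion planning from signal temporal logic specifications," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[8] S. Raxit et al., "Multi-robot trajectory planning via constrained Bayesian optimization and local cost map learning with STL-based conflict resolution," arXiv:2603.05767, 2026.

[9] A. Rodionova, Y. V. Pant, C. Kurtz, K. Jang, H. Abbas, and R. Mangharam, "Learning-'N-Flying: A learning-based, decentralized mission aware UAS collision avoidance scheme," arXiv:2101.10404, 2021.

[10] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, vol. 48, 2019.

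[11] R. Chinta, S. D. Han, and J. Yu, "Coordinating the motion of labeled discs with optimality guarantees under extreme density," arXiv:1807.03347, 2018.

[12] V. Sharma, M. Savchenko, E. Frazzoli, and P. G. Voulgaris, "Transfer time complexity of conflict-free vehicle routing with no communications," *Int. J. Robot. Res.*, vol. 26, 2007.

[13] M. Turpin, N. Michael, and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *Int. J. Robot. Res.*, vol. 33, 2014.

[14] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.

[15] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, "Convex dynamics and applications," *Ergodic Theory Dynam. Systems*, vol. 25, 2005.

[16] X. Chen, M. Li, X. Lin, Y. Yin, and F. He, "Rhythmic control of automated traffic, Part I: Concept and properties at isolated intersections," *Transp. Sci.*, vol. 55, 2021.

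[17] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[18] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[19] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[20] G. Pólya, "Über die 'doppelt-periodischen' Lösungen des $n$-Damen-Problems," in W. Ahrens, *Mathematische Unterhaltungen und Spiele*, vol. 2. Teubner, 1918.
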